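# The smallest drive for self-starting oscillations in large star networks of noisy active rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise and coupling let a star of excitable rotators oscillate at drives below the threshold $\omega=1$ of a single element. We determine how far this threshold can be lowered in the model of Kromer, Schimansky-Geier and Neiman, with the cosine potential and a noiseless hub, when the number $N$ of peripheral nodes grows at fixed parameters. Coupling and noise can be chosen so that the hub completes a turn in bounded time from every initial state, with probability tending to one, if and only if
$$\omega>\omega_*=\min_{k>0}\frac{I_0(k)I_1(k)}{I_0(k)^2-1}\approx0.842 .$$
The lower bound holds at all coupling strengths and noise intensities. It follows from a sharp inequality between the mobility and the order parameter of a single rotator. For identical peripherals we also bound the long-run spike statistics. Below $\omega_*$, with noise bounded away from zero and sufficiently strong coupling, the hub's firing rate is exponentially small in $N$. Above $\omega_*$, suitable finite coupling and noise give a coefficient of variation $O(N^{-1/2})$.

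## I. Introduction

Excitable elements that are silent on their own can fire rhythmically when they are coupled and exposed to noise [1,2]. The regularity of the rhythm depends on the noise intensity [3] and on the number of elements [4].

Kromer, Schimansky-Geier and Neiman [5] studied this effect in a star, as a model of the branched ending of a sensory axon. They found an optimal coupling and an optimal size, and reduced a strongly coupled star of active rotators to one effective rotator. For many peripherals with drive $\omega$, its drive is $\omega/\bar\rho$, where $\bar\rho$ is the mean Kuramoto order parameter. Desynchronization thus lowers the oscillation threshold from $1$ to $\bar\rho$, as in the theory of Tessone et al. for global coupling [6]. The strong coupling reduction was later extended to trees [7,8].

This approximation was derived for $\bar\rho$ close to one, and it puts no limit on the gain. Here we ask how small the drive can be when coupling and noise are chosen freely.

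For globally coupled rotators, the oscillatory region has been mapped numerically and by moment closures [1,9,10]. The closest rigorous work is that of Giacomin, Pakdaman, Pellegrin and Poquet [11]. They treated the infinite globally coupled population when the intrinsic dynamics is a small perturbation of coupling and noise. Their reduced phase equation has the drift $F_k$ used below, so the number $\omega_*$ already arises there as the optimum within that regime. Luçon and Poquet [12] followed finite mean-field systems near a limit cycle for times of order $N$.

Our main result is that, for the cosine potential, the perturbative value is a bound on the whole parameter space. For drives up to $\omega_*$, no choice of couplings and noise intensities removes the resting state of a large star, even if the choice differs from node to node. At strong coupling we also obtain results on the spike train of the finite network, for infinite time and arbitrary initial states. These show that the bound is sharp.

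Section II defines the model and the spike statistics. Section III proves the lower bound and presents the results on firing rate and coherence, whose proofs are in the appendices.

## II. Models and methods

### A. Active rotator model

The hub $\theta$ and the peripherals $\phi_1,\dots,\phi_N$ obey
$$
\begin{aligned}
\dot\theta&=\omega_\theta-V'(\theta)+\sum_{n=1}^N\kappa_n\sin(\phi_n-\theta),\\
\dot\phi_n&=\omega_n-V'(\phi_n)+\kappa_n\sin(\theta-\phi_n)+\sqrt{2D_n}\,\xi_n(t).
\end{aligned}\tag{1}
$$
The $\xi_n$ are independent unit white noises, $\kappa_n,D_n>0$, and all drives lie in $[0,1]$. The hub is noiseless, as in the simulations of Ref. [5]. For identical peripherals we drop the index $n$.

The potential $V$ is smooth and $2\pi$-periodic, with $|V'|\le1$. Reference [5] uses $V_{\cos}=-\cos\psi$ and the potential $V_{\rm opt}\propto e^{b(1-\cos\psi)}$ of Ref. [13], normalized by $\max V'_{\rm opt}=1$.

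### B. Spike train statistics

We follow $\theta$ on the real line, with $\theta(0)\in[0,2\pi)$. The $j$th spike occurs at the first time $t_j$ at which $\theta=2\pi j$. The interspike intervals (ISIs) are $\Delta t_j=t_{j+1}-t_j$. The firing rate is $r=\limsup_{J\to\infty}J/t_J$. The coefficient of variation $C_V$ is the upper limit of the ratio of standard deviation to mean over the first $J$ ISIs.

A deterministic rotator is oscillatory exactly when it completes a turn in bounded time from every initial phase. We use the same test for the network. A sequence of stars with $N\to\infty$ is **self-starting** if there is a $T<\infty$ with the following property: the probability that $\theta$ gains $2\pi$ between two instants of $[0,T]$ tends to one, uniformly in the initial state.

### C. The threshold function

For $k>0$, and with $I_\mu$ the modified Bessel functions, put
$$
q(x)=\frac{e^{k\cos x}}{2\pi I_0(k)},\qquad \rho=\frac{I_1(k)}{I_0(k)},\qquad \gamma=1-\frac1{I_0(k)^2},\qquad A(k)=\frac\rho\gamma. \tag{2}
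$$
We have $A\sim1/k$ as $k\to0$, $A\to1$ as $k\to\infty$, and $A(2.65)\approx0.8421$. Hence $\omega_*=\min A$ exists and lies in $(0,1)$. Numerically, the minimum is attained near $k=2.65$.

## III. Results

### A. Resting states at arbitrary coupling and noise

Let $V=V_{\cos}$ and clamp the hub at a phase $\theta$. A peripheral then obeys
$$
\dot\phi=\omega-|h|\sin(\phi-\arg h)+\sqrt{2D}\,\xi(t),\tag{3}
$$
with $h=1+\kappa e^{i\theta}$. Let $z$ be the stationary mean of $e^{i\phi}$. The drive turns $z$ ahead of $h$, and the following lemma limits the angle.

**Lemma 1.** *Consider Eq. (3) with any $\omega\ge0$, $D>0$ and $h\neq0$. Then $z\ne0$ and $\arg z=\arg h+\alpha$, where $0\le\alpha<\pi/2$ and*
$$|h|\sin\alpha\le\omega/\omega_*.\tag{4}$$
*In particular, if $\omega\le\omega_*$, $\operatorname{Re}h\ge1$ and $\operatorname{Im}h\ge0$, then $\operatorname{Re}z\ge0$ and $\operatorname{Im}z\ge0$.*

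*Proof.* Put $a=|h|/D$ and $\nu=\omega/D$. The stationary moments $c_n=\langle e^{in(\phi-\arg h)}\rangle$ satisfy
$$c_{n-1}-c_{n+1}=\frac{2(n-i\nu)}{a}\,c_n,\qquad n\ge1 .$$
The bounded solution with $c_0=1$ is the classical one [14], $c_n=I_{n-i\nu}(a)/I_{-i\nu}(a)$.

We use the product formula [15, Eq. 10.31.3]
$$
I_\mu(a)I_{\mu'}(a)=\sum_{j\ge0}\frac{(\mu+\mu'+j+1)_j\,(a/2)^{\mu+\mu'+2j}}{j!\,\Gamma(\mu+j+1)\,\Gamma(\mu'+j+1)},
$$
where $(\cdot)_j$ is the rising factorial. Define
$$
m_n=\binom{2n}{n}\frac{(a/2)^{2n}}{\prod_{l=1}^n(l^2+\nu^2)},\qquad M=\sum_{n\ge0}m_n>1 .
$$
The choice $(\mu,\mu')=(-i\nu,i\nu)$ gives $M=|\Gamma(1+i\nu)I_{i\nu}(a)|^2$. The choices $(1-i\nu,i\nu)$ and $(1-i\nu,1+i\nu)$ then give
$$
c_1=\frac1{aM}\sum_{n\ge1}(n+i\nu)\,m_n,\qquad |c_1|^2=\frac1M\sum_{n\ge0}\frac n{n+1}\,m_n .\tag{5}
$$
Thus $\alpha=\arg c_1\in[0,\pi/2)$, and
$$|h|\sin\alpha=\omega\,\frac{1-1/M}{|c_1|}.\tag{6}$$

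The mean velocity of the rotator is $\omega-|h|\operatorname{Im}c_1=\omega/M$, so $1/M$ is its mobility. We compare it with the undriven rotator of the same mobility. Choose $k>0$ with $I_0(k)^2=M$, and let $m_n^0$ be the weights for $(a,\nu)=(k,0)$. Both sequences start at $1$ and have sum $M$. Moreover,
$$
\frac{m_n/m_n^0}{m_{n-1}/m^0_{n-1}}=\frac{a^2}{k^2}\,\frac{n^2}{n^2+\nu^2}
$$
is nondecreasing in $n$.

Hence $\log(m_n/m_n^0)$ is convex and vanishes at $n=0$. Since the sums agree, there is an $n_0$ such that $m_n\le m_n^0$ for $n\le n_0$ and $m_n\ge m_n^0$ for $n>n_0$. With the increasing sequence $s_n=n/(n+1)$, the usual single-crossing argument gives
$$
\sum_n s_n(m_n-m_n^0)=\sum_n(s_n-s_{n_0})(m_n-m_n^0)\ge0 .
$$
By Eq. (5), this says that
$$|c_1|\ge I_1(k)/I_0(k).\tag{7}$$
Equations (6) and (7) yield $|h|\sin\alpha\le\omega/A(k)\le\omega/\omega_*$.

Under the hypotheses of the last assertion, $\sin\alpha\le1/|h|\le\cos(\arg h)$. Therefore $0\le\arg h+\alpha\le\pi/2$. ∎

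Inequality (7) says that, among all tilted cosine potentials with a given mobility, the untilted one has the smallest order parameter. This is why a constant found near equilibrium controls all parameters.

Peripheral $n$ exerts the mean torque $\tau_n(\theta)=\kappa_n\operatorname{Im}[e^{-i\theta}z_n(\theta)]$ on the clamped hub. We call $\theta_0$ a *resting phase* if
$$\omega_\theta-\sin\theta_0+\sum_n\tau_n(\theta_0)=0.\tag{8}$$

**Theorem 1.** *Let $V=V_{\cos}$ and $\omega_n\le\omega_*$ for all $n$.*

*(i) For all $N$, $\kappa_n$ and $D_n$, there is a resting phase $\theta_0\in[0,\pi/2]$.*

*(ii) Suppose all $\kappa_n,D_n$ stay in a fixed compact subset of $(0,\infty)$ as $N\to\infty$. Start the hub at $\theta_0$, and draw the peripherals independently from their clamped stationary laws. Then for some $c>0$, with probability tending to one,*
$$|\theta(t)-\theta_0|\le N^{-1/4}\quad\text{for all }t\le c\log N .$$
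*In particular, the stars are not self-starting.*

*Proof.* (i) By Lemma 1, $\tau_n(0)=\kappa_n\operatorname{Im}z_n\ge0$ and $\tau_n(\pi/2)=-\kappa_n\operatorname{Re}z_n\le0$. The left side of Eq. (8) is therefore nonnegative at $0$ and nonpositive at $\pi/2$. It is continuous, so it has a zero.

(ii) Let $\bar\phi_n$ be the clamped process with the same initial value and noise as $\phi_n$. With $z_n=z_n(\theta_0)$, put
$$
y=\max_n|\phi_n-\bar\phi_n|,\qquad X=\frac1N\sum_n\kappa_n(e^{i\bar\phi_n}-z_n),\qquad R=\frac1N\sum_n\kappa_n\operatorname{Re}(e^{-i\theta_0}z_n).
$$
The angle $\arg z_n-\theta_0$ is the difference of $\alpha_n$ and $\theta_0-\arg h_n$, both of which lie in $[0,\pi/2)$. By compactness, $R$ is bounded below by a positive constant.

Equations (1) and (8) give
$$
y(t)\le C\int_0^t\big(y+|\theta-\theta_0|\big)\,ds,\qquad \dot\theta=N\big[-R\sin(\theta-\theta_0)+O(y+|X|+1/N)\big].
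$$
As long as $|\theta-\theta_0|\le\pi/2$, the second relation implies $|\theta(t)-\theta_0|\le C\sup_{s\le t}(y+|X|+1/N)$. Gronwall's inequality then gives
$$|\theta(t)-\theta_0|\le Ce^{Ct}\Big(\sup_{s\le t}|X|+1/N\Big).$$
The summands of $X$ are independent and centered. By Itô's formula and Doob's inequality, $\mathbb E\sup_{s\le t}|X|\le C(1+t)/\sqrt N$. Markov's inequality at $t=c\log N$, with $c$ small, finishes the proof. ∎

Lemma 1 also applies to the globally coupled model of Ref. [1], where $h=1+Kz$. For $\omega\le\omega_*$, the self-consistency map sends the closed first quadrant of the unit disk into itself. By Brouwer's theorem, that model has a stationary state in this quadrant for every $K\ge0$ and $D>0$.

### B. Exponentially rare firing at strong coupling

Theorem 1 does not assert that the resting state is stable, and it does not exclude a coexisting oscillation. At strong coupling we can exclude sustained firing from any initial state.

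**Theorem 2.** *Let $V=V_{\cos}$, and let the peripherals be identical with $\omega<\omega_*$. For every $D_0>0$ there is a $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ and each $D\ge D_0$, there are $c>0$ and $N_0$ such that*
$$r\le e^{-cN}$$
*almost surely, for all $N\ge N_0$ and every initial state.*

The ratio $\kappa/D$ is unrestricted, so the theorem covers every degree of synchronization, from nearly perfect to nearly absent. The proof is in Appendices A and B.

### C. Coherent firing above the threshold

For a general potential, define the drift [11]
$$
F_k(\psi)=\omega-\frac1\gamma\int_{-\pi}^{\pi}q(x)\,V'(\psi+x)\,dx .\tag{9}
$$

**Theorem 3.** *Let the peripherals be identical, and suppose that $F_k>0$ everywhere for some $k>0$. Fix a sufficiently large $D$ and set $\kappa=kD$. Then the stars are self-starting. For all large $N$ and every initial state, almost surely,*
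$$
\Big|\frac1r-\int_0^{2\pi}\frac{d\psi}{F_k(\psi)}\Big|\le\frac CD,\qquad C_V\le\frac{C_*}{\sqrt N}.
$$
*Here $C$ depends only on $V,\omega,k$, and $C_*$ is independent of $N$.*

The proof is in Appendix C. For the cosine potential, $F_k(\psi)=\omega-A(k)\sin\psi$. Taking $k$ at the minimum of $A$ and using Theorem 1, we obtain the exact threshold.

**Corollary.** *For $V=V_{\cos}$ and identical peripherals, there exist $\kappa,D>0$ that make the stars self-starting if and only if $\omega>\omega_*$.*

The theory of Ref. [5] places the threshold of a large star at $\rho$, whereas $F_k$ places it at $\rho/\gamma$. The factor $\gamma$ is the fraction of the drive that a link transmits to the hub. The remainder is lost in phase slips. Since $1-\gamma\sim2\pi k\,e^{-2k}$ for large $k$, this loss is invisible at every order in $D/\kappa$, yet it is what stops the threshold from falling below $\omega_*$.

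Theorem 3 also bears on system size resonance. At infinite coupling, adding excitable peripherals eventually destroys coherence [5]. At the finite couplings of Theorem 3, $C_V$ tends to zero instead. This applies, for example, at the drive $\omega=0.9$ used in Ref. [5].

The value of the threshold depends on the potential. For $b\ge1$, write $V_{\rm opt}=v_b\,e^{-b(1+\cos\psi)}$. The condition $V'_{\rm opt}(\pi-b^{-1/2})\le1$ gives $v_b\le Cb^{-1/2}$, and hence $\int V_{\rm opt}\le C/b$. Integrating by parts in Eq. (9) with $k=1$ gives $F_1\ge\omega-C/b$. Thus for any $\omega>0$, Theorem 3 applies to $V_{\rm opt}$ with $b$ large enough.

## IV. Conclusion

With the cosine potential and a noiseless hub, noise and coupling can lower the drive at which a large star starts by itself from $1$ to $\omega_*\approx0.842$, and no further. The obstruction is local: a peripheral with drive at most $\omega_*$ cannot exert a positive mean torque on a hub held at $\pi/2$, whatever its coupling and noise. Above $\omega_*$, suitable parameters make the hub's firing arbitrarily regular as the star grows.

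We have excluded sustained firing below $\omega_*$ only for identical peripherals, strong coupling and noise bounded away from zero. Whether an oscillation can coexist with the resting state elsewhere remains open.

## Appendix A: Finite-size fluctuations and entropy

From now on the peripherals are identical. We measure time in units of $1/D$ and put
$$\varepsilon=1/D,\qquad k=\kappa/D,\qquad f=\omega-V',\qquad f_\theta=\omega_\theta-V',$$
so that $|f|,|f_\theta|\le2$. Starred constants, and the symbol $O_*$, may depend on $V,\omega,\kappa,D$. They never depend on $N$, on time or on the initial state.

Let $\mu_t$ be the empirical measure of the peripherals, and $Z=\int e^{i\phi}\,d\mu_t$. The generator of a peripheral and the equation of the hub are
$$
L_t=\partial_\phi^2+[\varepsilon f(\phi)+k\sin(\theta(t)-\phi)]\,\partial_\phi,\qquad \dot\theta=\varepsilon f_\theta+Nk\operatorname{Im}(e^{-i\theta}Z).\tag{A1}
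$$
Let $p_t$ solve $\partial_tp=L_t^*p$ along the actual hub path, starting from the uniform density. Put $z=\int e^{i\phi}p$ and $\zeta=Z-z$.

**Lemma 2.** *For each sufficiently small $\sigma>0$ there is a random function $\eta(t)\ge e^{-\sigma t}+1/N$ such that:*

*(a) $\eta$ decreases on each interval $[j,j+1)$ with $j$ an integer, and $\eta(s)\le e^{\sigma(t-s)}\eta(t)$ for $s\le t$.*

*(b) $|\zeta_t|+\big|\int_s^t\operatorname{Re}(e^{-i\theta}d\zeta)\big|\le C_*\eta(t)$ whenever $0\le t-s\le1$.*

*(c) $\mathbb P(\eta(j)>e^{-\sigma j}+x)\le C_*e^{-c_*Nx^2}$ for $x>0$, and almost surely*
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}e^{c_*N\eta(j)^2}\le C_* .$$

*Proof.* Put $\mathcal M_t=\mu_t-\mu_0-\int_0^tL_s^*\mu_s\,ds$. Its Fourier coefficients $\mathcal M^l$ are martingales, and so is $\mathcal N=\int\operatorname{Re}(e^{-i\theta}d\mathcal M^1)$. Define
$$
X_j=\sup_{[j,j+1]}|\mathcal N-\mathcal N_j|+\sum_{l\ge1}l^{-3}\sup_{[j,j+1]}|\mathcal M^l-\mathcal M^l_j|,
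$$
$$
\eta(t)=e^{-\sigma t}+\frac1N+\sum_{0\le j\le t}e^{-\sigma(t-j)}X_j .
$$
Property (a) is immediate.

The martingale $\mathcal N$ and the real and imaginary parts of $\mathcal M^l/l$ have quadratic variation at most $2/N$ per unit time. The exponential martingale inequality and Jensen's inequality give $\mathbb E[e^{2cNX_j^2}\mid\mathcal F_j]\le C$, where $\mathcal F_j$ is the past at time $j$. By the strong law for martingale differences, the running averages of $e^{cNX_j^2}$ have upper limit at most $C$. A second use of Jensen's inequality proves (c).

For (b), let $\varphi_s$ solve $\partial_s\varphi_s+L_s\varphi_s=0$ with smooth final value $\varphi_t=\varphi$. The drift and its spatial derivatives are bounded uniformly in the hub path. The transition densities over unit time therefore have uniform positive upper and lower bounds. Doeblin's argument and parabolic regularity give
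$$\|\varphi_s'\|_{C^4}\le C_*e^{-c_*(t-s)}\|\varphi\|_{C^5}.$$
For $j\le s\le\min(j+1,t)$, pathwise integration by parts gives
$$
\big[\langle\mu_y-p_y,\varphi_y\rangle\big]_{y=j}^{y=s}=\langle\mathcal M_s-\mathcal M_j,\varphi_s\rangle-\int_j^s\langle\mathcal M_y-\mathcal M_j,\partial_y\varphi_y\rangle\,dy .
$$
Both $\mathcal M$ and $\mu_0-p_0$ annihilate constants. Summing over $j$, with $\sigma\le c_*$, yields
$$|\langle\mu_t-p_t,\varphi\rangle|\le C_*\|\varphi\|_{C^5}\,\eta(t).$$
Since $d\zeta=\langle\mu-p,L_te^{i\phi}\rangle\,dt+d\mathcal M^1$, this proves (b). ∎

We fix such a $\sigma$, at most $\varepsilon^2$ and at most half the constant $\lambda$ below. A time $t$ is **calm** if $\eta(t)\le\eta_0$, and an interval is calm if all its times are.

Here $\eta_0$ is a small starred constant, which we decrease finitely many times. By (a), any property already proved at calm times holds, after decreasing $\eta_0$, throughout a window of any prescribed length before each calm time. By (c), the unit intervals $[j,j+1)$ that are not calm have upper density at most $C_*e^{-c_*N}$.

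Put $q_\theta=q(\cdot-\theta)$, and define the relative entropy and Fisher information
$$H=\int p\log\frac p{q_\theta},\qquad \mathcal I=\int p\,\Big|\partial_\phi\log\frac p{q_\theta}\Big|^2 .$$

**Lemma 3.** *There is an absolute constant $C_0$ such that $H\le C_0\varepsilon^2$ at calm times, and $\int_s^t\mathcal I\le C_0\varepsilon^2(1+t-s)$ on calm intervals $[s,t]$.*

*Proof.* We first show that $\mathcal I\ge2\lambda H$, with $\lambda>0$ independent of $k$. By the criterion of Bobkov and Götze [16], an even density $q$ on $[-\pi,\pi]$ satisfies this logarithmic Sobolev inequality with $1/\lambda$ at most an absolute multiple of
$$\sup_{0<x<\pi}Q(x)\log\frac1{Q(x)}\int_0^x\frac{dy}{q(y)},\qquad Q(x)=\int_x^\pi q .$$
In our case,
$$Q(x)\int_0^x\frac{dy}{q(y)}=\int_x^\pi e^{-k|\cos x-\cos y|}dy\int_0^xe^{-k|\cos x-\cos y|}dy .$$
Since $|\cos x-\cos y|\ge2(x-y)^2/\pi^2$ on $[0,\pi]$, each factor is at most $C/\sqrt{1+k}$. The first is also at most $\pi-x$. Finally, $\log(1/Q)\le2k+\log\frac{2\pi}{\pi-x}$. The supremum is therefore bounded uniformly in $k$.

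Now put $\tilde H=H-k\operatorname{Re}(e^{-i\theta}\zeta)$ and $dB=k\operatorname{Re}(e^{-i\theta}d\zeta)$. Differentiation gives
$$
d\tilde H=\Big[-\mathcal I+\varepsilon\int fp\,\partial_\phi\log\frac p{q_\theta}-k\dot\theta\operatorname{Im}(e^{-i\theta}Z)\Big]dt-dB .
$$
The second term in the bracket is at most $\mathcal I/2+2\varepsilon^2$. By Eq. (A1), the third equals $-\dot\theta(\dot\theta-\varepsilon f_\theta)/N\le\varepsilon^2$. Hence
$$d\tilde H\le(-\mathcal I/2+3\varepsilon^2)\,dt-dB.\tag{A2}$$

Insert $\mathcal I\ge2\lambda H$, multiply by $e^{\lambda t}$ and integrate, treating $dB$ by parts. Lemma 2(a,b) gives $H(t)\le3\varepsilon^2/\lambda+C_*\eta(t)$, which proves the first claim. The second follows by integrating Eq. (A2) over $[s,t]$. ∎

## Appendix B: The collective phase and the proof of Theorem 2

Define an odd periodic function $g$ by
$$g(0)=0,\qquad g'=1-w,\qquad w(x)=e^{-k\cos x}/I_0(k).$$
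Let $\mathcal L=\partial_x^2-k\sin x\,\partial_x$. Direct differentiation and the identity $wq=1/(2\pi I_0^2)$ give
$$
\mathcal Lg=-k\sin x,\qquad \int g'q=\gamma,\qquad \int g'f(\psi+x)\,q=\gamma F_k(\psi).\tag{B1}
$$

**Lemma 4.** *Fix $V$, $D_0>0$ and $\delta\in(0,1/2]$. There is a $\kappa_0\ge1$ such that the following holds for $\kappa\ge\kappa_0$ and $D\ge D_0$. If a probability density $P=q+u$ has relative entropy at most $C_0\varepsilon^2$ with respect to $q$, then for all $\psi$*
$$
\Big|\int e^{ix}u\Big|\le\delta\rho,\quad \Big|\int g'f(\psi+x)\,u\Big|\le\delta\rho,\quad\Big|\int g'u\Big|\le\delta\rho^2,\quad\Big|\int gu\Big|\le\delta\gamma .
$$

*Proof.* First let $k\ge K$, with $K$ large. The entropy inequality gives
$$\frac k2\int(1-\cos x)P\le C_0\varepsilon^2+\log\frac{e^{k/2}I_0(k/2)}{I_0(k)}\le C(D_0).$$
Thus $\int_{-\pi}^\pi x^2(P+q)\le C/k$. On $[-\pi,\pi]$ we have $|g|\le C|x|$ and $0\le w\le1/I_0+C\sqrt k\,x^2$. All four integrals are therefore $O(k^{-1/2})$. Since $\rho,\gamma\to1$ as $k\to\infty$, a large $K$ suffices.

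Now let $k\le K$. With constants depending on $K$, we have $\rho\ge ck$, $\gamma\ge ck^2$ and $|g|+|g'|\le Ck$. Pinsker's inequality gives $\int|u|\le C\varepsilon=Ck/\kappa$. All four bounds follow for large $\kappa$. ∎

Assume from now on that $\kappa$ and $D$ are as in Lemma 4. Applied to $p(\theta+\cdot)$, the lemma gives $\operatorname{Re}(e^{-i\theta}z)\ge\rho/2$ at calm times. We may therefore define $\Psi=\arg z$, with $\Delta=\theta-\Psi\in(-\pi/2,\pi/2)$.

The Fokker–Planck equation gives both $|\dot z|\le C_*$ and $|\dot z|\le\sqrt{\mathcal I}+2\varepsilon$. On the unit window before a calm time, Eq. (A1) then reads
$$\dot\Delta=-Nk|z|\sin\Delta+O_*(N|\zeta|+1).$$
Since $\eta\ge1/N$, we conclude that at calm times
$$|\Delta|\le C_*\eta,\qquad|\dot\Psi|\le\frac2\rho\big(\sqrt{\mathcal I}+2\varepsilon\big).\tag{B2}$$

Set $P=p(\Psi+\cdot)=q+u$. Then $\int u=\int u\sin x=0$. The relative entropy of $P$ with respect to $q$ is at most $H$, because $\Psi$ maximizes $\operatorname{Re}(e^{-i\psi}z)$. The density $P$ obeys
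$$
\partial_tP=\mathcal L^*P-\partial_x[(\beta-\dot\Psi)P],\qquad\beta=\varepsilon f(\Psi+x)+k[\sin x-\sin(x-\Delta)].\tag{B3}
$$
Define the corrected phase $\Theta=\Psi+\gamma^{-1}\int gu$. Testing Eq. (B3) against $g$ and using Eq. (B1), we obtain
$$
\gamma\dot\Theta=\varepsilon\gamma F_k(\Psi)+\varepsilon\int g'f(\Psi+x)\,u-\dot\Psi\int g'u+O_*(\eta).\tag{B4}
$$

*Proof of Theorem 2.* For the cosine potential, $\gamma F_k(\Psi)\le\rho\,(\omega/\omega_*-\sin\Psi)$. We insert Lemma 4 and Eq. (B2) into Eq. (B4), and use $\sqrt{\mathcal I}\le\varepsilon+\mathcal I/\varepsilon$. At calm times this gives $|\Theta-\Psi|\le\delta$ and
$$
\dot\Theta\le\varepsilon A(k)\Big[\frac\omega{\omega_*}-\sin\Psi+C\delta\Big(1+\frac{\mathcal I}{\varepsilon^2}\Big)\Big],
$$
with $C$ absolute. Moreover, $\varepsilon A(k)\le C\varepsilon(1+1/k)\le C(1+1/D_0)$.

Consider the arc on which $\sin\psi\ge\frac12(1+\omega/\omega_*)$, and let $\ell>0$ be its length. Suppose that $\Psi$ crosses it forwards during a calm interval. Integrating over the crossing and using Lemma 3, we find for small $\delta$ that
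$$\ell-2\delta\le C\delta\,(1+1/D_0).$$
This is false once $\delta$ is small enough in terms of $\omega$ and $D_0$ alone. Fix such a $\delta$, and take $\kappa_0$ from Lemma 4.

A calm ISI would contain such a crossing. Hence every ISI meets a unit interval that is not calm. Since $|\dot\theta|\le C_*N$, a unit interval meets at most $C_*N$ ISIs. It follows that $r\le C_*Ne^{-c_*N}$. ∎

## Appendix C: Proof of Theorem 3

Here unstarred constants may depend on $V,\omega,k$, but not on the small parameter $\varepsilon$. The coupling $\kappa=k/\varepsilon$ is large, so Eqs. (B2)–(B4) apply. Write $\|u\|^2=\int u^2/q$ and $T_k=\int_0^{2\pi}d\psi/F_k$.

**Shape of the density.** At calm times, $\int|u|\le C\varepsilon$ by Pinsker's inequality, and $|\Delta|\le\varepsilon^2$ by Eq. (B2). Testing Eq. (B3) against $\sin x$ gives
$$\dot\Psi\int P\cos x=\int\beta P\cos x-k\int u\sin x\cos x,\tag{C1}$$
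so $|\dot\Psi|\le C\varepsilon$. Equation (B3) can be written as
$$\partial_tu=\mathcal L^*u+\dot\Psi q'-\partial_xY,\qquad Y=\beta q+(\beta-\dot\Psi)u .$$
Multiply by $u/q$ and integrate. The term containing $q'$ vanishes because $\int u\sin x=0$. The Poincaré inequality for $q$ gives
$$\frac d{dt}\|u\|^2\le-c\|u\|^2+\|Y\|^2 .$$
We have $\|Y\|\le C\varepsilon(1+\|u\|)$, and $p\le C_*$ at all times. After decreasing $\eta_0$, it follows that $\|u\|\le C\varepsilon$ at calm times.

**Comparison of two calm stretches.** Mark the second stretch by a tilde and put
$$U=\|u-\tilde u\|,\qquad d=|\Psi-\tilde\Psi|,\qquad E=|\Delta|+|\tilde\Delta|,$$
where $\tilde\Psi$ may be shifted by a multiple of $2\pi$. Equation (C1) gives
$$|\dot\Psi-\dot{\tilde\Psi}|\le C(U+\varepsilon d+E).\tag{C2}$$
Hence $\|Y-\tilde Y\|\le C(\varepsilon U+\varepsilon d+E)$, and the same energy estimate yields
$$\frac d{dt}U^2\le-2cU^2+C(\varepsilon d+E)^2.\tag{C3}$$

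**Speed of the phase.** Compare the trajectory with its own delay by $t'\le1/\sigma$, so that $d\le C\varepsilon t'$. By Lemma 2(a), the estimates above hold for a time $\sigma^{-1}\log(c_*/\eta(t))$ before a calm time $t$. In that window, $E(s)\le C_*e^{\sigma(t-s)}\eta(t)$. Since $\sigma\le\varepsilon^2\le c/2$, integrating Eq. (C3) gives
$$\|u(t)-u(t-t')\|\le C\varepsilon^2t'+C_*\eta(t).\tag{C4}$$
By Eqs. (C4) and (C2), both $u$ and $\dot\Psi$ vary by $O(\varepsilon^2)$ over $[t-1,t]$. Integrating Eq. (B4) over this interval therefore shows that, at calm times,
$$\dot\Psi=\varepsilon F_k(\Psi)+O(\varepsilon^2)\ge c\varepsilon.\tag{C5}$$

A calm revolution of $\Psi$, and likewise a calm ISI, thus lasts $T_k/\varepsilon+O(1)$. By Lemma 2(c), a window $[C_*,C_*+3T_k/\varepsilon]$ is calm with probability tending to one, uniformly in the initial state. So the stars are self-starting.

**Durations of calm revolutions.** Take two calm revolutions that start at the same phase modulo $2\pi$ and have durations $T\le\tilde T$. Let $U_0$ and $U_1$ be the distances between their initial shapes and between their final shapes. Let $\hat\eta$ be the sum of the values of $\eta$ at their ends. Since $\sigma\le\varepsilon^2$, going back by one revolution increases $\eta$ by a factor of at most $3/2$.

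On $[0,T]$, Eq. (C3) gives
$$U(t)\le e^{-ct}U_0+C\varepsilon\max_{s\le t}d(s)+C_*\hat\eta .$$
Since $T\le C/\varepsilon$, Eq. (C2) and Gronwall's inequality give $d\le CU_0+C_*\hat\eta$. Equations (C5) and (C4) then imply
$$
\tilde T-T\le\frac{CU_0}\varepsilon+C_*\hat\eta,\qquad U_1\le(e^{-cT}+C\varepsilon)U_0+C_*\hat\eta\le\frac{U_0}2+C_*\hat\eta .
$$

Apply the second inequality to the $m$ preceding pairs of revolutions. They are calm as long as $(3/2)^m\hat\eta\le c_*$, and we take the largest such $m$. This gives
$$U_0\le C2^{-m}+C_*\hat\eta\sum_{j\ge0}(3/4)^j\le C_*\hat\eta ,$$
and hence $\tilde T-T\le C_*\hat\eta$.

Now take two calm ISIs, with indices $i$ and $j$. At their endpoints, $|\Delta|\le\chi:=C_*[\eta(t_{i+1})+\eta(t_{j+1})]$. Consider the corresponding revolutions that start at $\Psi\equiv-\chi$ modulo $2\pi$. By Eq. (C5), they begin and end at most $C\chi/\varepsilon$ before the spikes. Therefore
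$$|\Delta t_i-\Delta t_j|\le C_*[\eta(t_{i+1})+\eta(t_{j+1})].\tag{C6}$$

**The remaining ISIs.** Start from any state and consider a block of duration $N^2$. By Lemma 2(c), it is calm after time $C_*$, except with probability $C_*N^2e^{-c_*N}$. If it is, $\theta$ gains at least $c_*N^2-C_*N$. In every case $\theta$ changes by at most $C_*N^3$. For large $N$, the mean gain per block is therefore at least $1$.

The strong Markov property and Azuma's inequality now show that all spike times are finite and that
$$\mathbb P(\Delta t_j>nN^2\mid\mathcal F_{t_j})\le Ce^{-c_*n/N^6}.$$
By the strong law for martingale differences, almost surely
$$\limsup_{J\to\infty}\frac1J\sum_{j\le J}\Delta t_j^4\le C_*N^{32},\qquad\limsup_{J\to\infty}\frac{t_J}J\le C_*N^8 .$$
Each unit interval meets at most $C_*N$ ISIs. The fraction of ISIs that are not calm is therefore asymptotically at most $C_*N^9e^{-c_*N}$. By the Cauchy–Schwarz inequality, their contribution to the first two empirical moments is exponentially small in $N$.

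**Mean and variance.** Every limit point of the mean ISI is thus $T_k/\varepsilon+O(1)$. In the original time unit this is $T_k+O(1/D)$, as claimed.

The empirical variance equals $\frac1{2J^2}\sum_{i,j\le J}(\Delta t_i-\Delta t_j)^2$. A unit interval contains the end of at most one calm ISI, and $\limsup t_J/J\le C_*$ by the bound on the mean. By Eq. (C6) and Lemma 2(a,c), the upper limit of the variance is at most
$$C_*\limsup_{n\to\infty}\frac1n\sum_{j<n}\eta(j)^2+C_*e^{-c_*N}\le\frac{C_*}N .$$
Hence $C_V\le C_*/\sqrt N$. ∎
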